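# The phase diagram of deep networks with few periodic neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks with $W$ weights approximate $d$-variate functions of smoothness $r$ with optimal error $W^{-2r/d}$. If arbitrarily many neurons may use a periodic activation, the error decays faster than any power of $W$. We determine what happens when only $k$ neurons are periodic. For the sine, the triangle wave, and every other nonconstant continuous periodic activation that is piecewise Pfaffian, the boundary of feasible uniform rates is
$$p_k=\frac rd\Big(2+\frac{k}{d+1-k}\Big),\qquad 0\le k\le d,$$
while $d+1$ periodic neurons give error $e^{-cW}$. For $k\le d$ our upper and lower bounds agree up to constant factors, including a logarithm that appears only at $k=d$. Weights and connectivity are unrestricted. These networks have infinite VC-dimension, and the lower bound rests instead on a topological waist inequality.

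## 1 Introduction

A network can be made more expressive by adding neurons or by making its neurons more powerful. Periodic activations are an extreme case of the second option, since one periodic neuron can read an arbitrarily long table out of one weight. This suggests counting periodic neurons separately from the rest. We ask: *how many periodic neurons does fast approximation need, and how much is each of them worth?*

We study the question for the Hölder ball $F_{r,d}$ of smoothness $r>0$ on $[0,1]^d$. A rate $p$ is *feasible* if networks $\tilde f_W$ with $W$ weights can ensure
$$\sup_{f\in F_{r,d}}\|f-\tilde f_W\|_\infty=O(W^{-p}).$$
Building on [2, 3] and on the bit extraction of [4], Yarotsky and Zhevnerchuk [1] showed that the feasible ReLU rates are exactly $p\le 2r/d$. They also introduced the "deep Fourier expansion", a network mixing ReLU with a periodic activation, and obtained the error $\exp(-cW^{1/2})$. A fixed proportion of the neurons in their network are periodic.

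Later work obtained root-exponential rates with floor and ReLU [7], and very fast rates with further activations such as $2^x$ [8, 9]. Suitable special activations even give arbitrary accuracy at fixed size [10, 11, 12, 13].

Much less is known about the limitations of periodic neurons. The usual lower bounds go through the VC-dimension [5, 6], which is infinite already for $\sin(\omega x)$. Entropy arguments need bounds on the weights [1, Appendix D]. The closest result without such bounds is due to Yarotsky [14]: fixed-size networks with at most one sine neuron on each input–output path are not universal. That result is qualitative. We know of no earlier work on the rate as a function of the number of periodic neurons.

One might expect a single periodic neuron to remove the barrier $2r/d$ altogether. This is true in $L^q$ for $q<\infty$. In the uniform norm, however, a continuous neuron passes through wrong values whenever it switches between table entries. The rest of the network has to cover these switches, and topology limits how rare they can be.

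**Contribution of this paper.**

- In Section 3 we find the phase diagram for every number $k$ of periodic neurons. We determine the exact order of the error for $k\le d$, and show that $d+1$ periodic neurons are necessary and sufficient for superpolynomial convergence. With $d+1$ of them, the error $\exp(-cW^{1/2})$ of [1] improves to $\exp(-cW)$.
- In Section 4 we prove the waist inequality behind the lower bound.
- In Section 5 we show that one periodic neuron suffices in $L^q$. We also show that fewer than $d$ neurons with *arbitrary* continuous activations give only power-law uniform rates.
- In Section 6 we describe where the optimal networks store their information.

## 2 Preliminaries

**Smooth functions.** As in [1], $F_{r,d}$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil r\rceil-1$ are bounded by 1, and whose derivatives of order $\lceil r\rceil-1$ are Hölder with exponent $r-\lceil r\rceil+1$ and constant 1.

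**Neural networks.** An architecture is a directed acyclic graph with $d$ inputs and one output. A hidden neuron applies its activation to an affine function of its incoming signals, called its *preactivation*. The output neuron is affine. The size $W$ counts connection weights and biases. A *$k$-periodic network* has at most $k$ hidden neurons with activation $\sigma$, and all its other hidden neurons are ReLU. The periodic neurons may feed into one another.

**Periodic activations.** Throughout, $\sigma$ is continuous, nonconstant and periodic, with the period normalized to 1.

A Pfaffian chain of length $\ell$ and degree $\alpha$ is a sequence of analytic functions $g_1,\dots,g_\ell$ such that each first partial derivative of $g_i$ is a polynomial of degree at most $\alpha$ in the variables and $g_1,\dots,g_i$. A polynomial of degree $\beta$ in the variables and the chain is a Pfaffian function of degree $\beta$ [23].

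We call $\sigma$ *tame* if $[0,1]$ splits into finitely many closed intervals, on each of which $\sigma$ agrees with a function that is Pfaffian on a larger open interval. The sine, trigonometric polynomials, the triangle wave and continuous periodic splines are tame.

**Approximations.** Let
$$E_k(W)=\inf_{\eta}\ \sup_{f\in F_{r,d}}\ \inf_{w}\ \|f-\tilde f_{\eta,w}\|_\infty,$$
where $\eta$ ranges over $k$-periodic architectures with at most $W$ weights, and $w$ over all real weight vectors. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $r,d,\sigma$. We take $W$ sufficiently large. Logarithms are binary, and distances are in the maximum norm unless stated otherwise.

## 3 The phase diagram

Define
$$I_k(W)=\begin{cases}W^{2+\frac{k}{d+1-k}},&0\le k\le d-1,\\[2pt] W^{d+2}/\log W,&k=d.\end{cases}$$
The theorems below, together with [1] for $k=0$, show that for tame $\sigma$
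$$E_k(W)\asymp I_k(W)^{-r/d}\quad(k\le d),\qquad\quad E_k(W)\le e^{-cW}\quad(k\ge d+1).$$
The table lists the phase boundary $p_k$ in units of $r/d$.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $d=1$ | 2 | 3 | $\infty$ | $\infty$ | $\infty$ |
| $d=2$ | 2 | 5/2 | 4 | $\infty$ | $\infty$ |
| $d=3$ | 2 | 7/3 | 3 | 5 | $\infty$ |

**Theorem 3.1 (The exponential phase).** For every $\sigma$, we have $E_{d+1}(W)\le e^{-cW}$.

**Theorem 3.2 (The intermediate phases).** For every $\sigma$ and $1\le k\le d$, we have $E_k(W)\le C\,I_k(W)^{-r/d}$.

Both theorems are proved in Appendix A.

*Sketch of proof.* Accuracy $n^{-r}$ requires $O(1)$ bits for each knot of a grid with $n^d$ knots. A periodic neuron can look up one real number in a huge table, and a ReLU decoder of size $W$ can unpack this number into the data for about $W$ knots. So one periodic neuron serves a family of separated patches, each containing at most about $W$ knots. With $d+1$ families, patches of bounded size cover the cube. This gives Theorem 3.1.

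With $k\le d$ families something must remain uncovered. We leave out the $(d-k)$-dimensional skeleton of a coarse grid whose spacing is $R$ knots. Its complement can be covered by $k$ families of thin plates of dimension $d-k+1$ and diameter $O(R)$. The skeleton is handled by a pure ReLU network, which can hold about $W^2$ bits. Both constraints are saturated when
$$R^{d-k+1}\asymp W,\qquad (n/R)^d\,(R^{d-k}+\log W)\asymp W^2. \tag{1}$$
The logarithm is the cost of starting afresh on a new face of the skeleton. Solving (1) gives $n^d\asymp I_k(W)$. ∎

Our main result is that no other use of the periodic neurons does better.

**Theorem 3.3 (Infeasibility of faster rates).** Let $\sigma$ be tame and $1\le k\le d$. For every sufficiently large $W$ there is $f\in F_{r,d}$ such that every $k$-periodic network $\tilde f$ with at most $W$ weights satisfies
$$\|f-\tilde f\|_\infty\ge c\,I_k(W)^{-r/d}.$$

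In particular, the bound holds even if the architecture may depend on $f$. The proof is in Appendices B and C.

*Sketch of proof.* Let $u(x)\in\mathbb R^k$ be the vector of preactivations of the periodic neurons. The network as a whole admits no useful counting bound, but two kinds of restrictions of it do.

First, where $u(x)\in\mathbb Z^k$, the network agrees with the ReLU network obtained by freezing the periodic outputs at $\sigma(0)$. For most integer points $m$, the values on the fibers $u^{-1}(m)$ have one joint description of $O(W^2)$ bits.

Second, where $u(x)$ stays in a cube of side $2^{O(W)}$, the network belongs to a Pfaffian family with $k$ extra parameters. The values on any $W$ such sets again have a description of $O(W^2)$ bits.

The inequality of the next section shows that every block of $R^d$ knots contains a large set of one of these two kinds. If $R$ and $n$ exceed the values in (1) by large constant factors, the network therefore compresses a random function, which is impossible. ∎

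## 4 A waist inequality with marked points

Gromov's waist theorem [15] says that a continuous map from a $d$-sphere to $\mathbb R^k$ has a large fiber. Karasev [17] and Matdinov [18] proved a discrete analogue, conjectured in [19]: a $k$-coloring of a $d$-dimensional grid of side $R$ has a monochromatic component of size at least $cR^{d-k+1}$. We need a statement involving both exponents $d-k$ and $d-k+1$. Its proof is a randomized form of the filling arguments in [16, 17, 20].

The *standard triangulation of mesh $B$* divides $\mathbb R^k$ into the cubes of the grid $B\mathbb Z^k$, and each cube into $k!$ simplices according to the order of the coordinates. For an integer $R\ge1$ and $X\subset[0,R]^d$, let $N(X)$ be the number of closed unit grid cubes of $[0,R]^d$ that meet $X$.

**Theorem 4.1.** Let $1\le k\le d$. Mark an interior point $m_\Delta$ in every $k$-simplex $\Delta$ of a standard triangulation of $\mathbb R^k$. For every continuous $u:[0,R]^d\to\mathbb R^k$ there is a $\Delta$ such that
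$$\text{(a) } N(u^{-1}(m_\Delta))\ge c_*R^{d-k}\qquad\text{or}\qquad\text{(b) } N(u^{-1}(\Delta))\ge c_*R^{d-k+1}.$$
Here $c_*\in(0,1]$ depends only on $d$.

*Proof.* Put $Q=[0,R]^d$. For $j\le d$, the convex hull of $j+1$ independent uniform points of $Q$ meets a given unit cube with probability at most $CR^{j-d}$. Indeed, if it does, then some convex combination with coefficients in $\frac1R\mathbb Z$ lies within distance $j+1$ of that cube. There are at most $(R+1)^j$ such combinations. Each has a coefficient at least $\frac1{j+1}$, so its density is at most $((j+1)/R)^d$.

Suppose that (a) and (b) fail for all $\Delta$. We consider only the finitely many simplices meeting $u(Q)$. By compactness, a sufficiently small homothetic copy $\Delta'$ of $\Delta$, with center of homothety $m_\Delta$, satisfies $N(u^{-1}(\Delta'))=N(u^{-1}(m_\Delta))$. Let $\rho$ dilate each $\Delta'$ onto $\Delta$ and project $\Delta\setminus\Delta'$ radially from $m_\Delta$ to $\partial\Delta$. This map fixes each $\partial\Delta$ and is continuous.

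Send the vertices of the triangulation to independent uniform points of $Q$, and extend affinely on simplices to a map $h$. Let $A_\Delta$ be the event that $h(\Delta)$ meets $u^{-1}(\Delta')$ or $h(\partial\Delta)$ meets $u^{-1}(\Delta)$. By the first paragraph,
$$\Pr(A_\Delta)\le CR^{k-d}N(u^{-1}(\Delta'))+CR^{k-1-d}N(u^{-1}(\Delta))\le 2Cc_*.$$
The event $A_\Delta$ depends only on the images of the vertices of $\Delta$, and $\Delta$ shares vertices with $O(1)$ simplices. For small $c_*$, the symmetric Lovász local lemma [22] gives an $h$ for which no $A_\Delta$ occurs.

By Brouwer's theorem, $h\circ\rho\circ u:Q\to Q$ has a fixed point $y$. Take $\Delta\ni u(y)$. If $u(y)\in\Delta'$, then $y\in h(\Delta)\cap u^{-1}(\Delta')$. Otherwise $y\in h(\partial\Delta)\cap u^{-1}(\Delta)$. In both cases $A_\Delta$ occurs, a contradiction. ∎

## 5 Other norms and other activation functions

The intermediate phases disappear if errors on small sets are tolerated.

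**Theorem 5.1.** For every $\sigma$ and $1\le q<\infty$, 1-periodic networks with $W$ weights approximate $F_{r,d}$ in $L^q$ with error at most $e^{-c_qW}$.

In the uniform norm, part of the obstruction survives any choice of continuous activations. This includes the universal activations of [10], and activations fitted to $f$ as in Kolmogorov's superposition theorem.

**Theorem 5.2.** Let $1\le k\le d-1$. Allow $k$ neurons of a ReLU network to have arbitrary continuous activations, which may depend on $f$ and $W$. Then the rates $p>\frac rd\big(2+\frac k{d-k}\big)$ are infeasible.

The proofs are at the ends of Appendices A and C, respectively.

## 6 Distribution of information in the network

In the networks of Theorem 3.2, the weights that depend on $f$ are of two types. There are $O(W)$ ReLU weights with $O(W)$ bits each, and there is one weight for each periodic neuron.

Accuracy $\epsilon$ requires at least $c\epsilon^{-d/r}$ bits in total [21], which here is of order $I_k(W)\gg W^2$. So almost all the information is held in $k$ weights. The rate is nevertheless limited by the two tasks left to the ReLU part: storing $f$ on the skeleton, and decoding one plate at a time.

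## 7 Discussion

The passage from ReLU networks to the deep Fourier expansion takes exactly $d+1$ steps. The pole of $p_k$ at $k=d+1$ reflects the covering dimension of the cube, and the finite values of $p_k$ reflect its waists. Like the constructions in [1], ours use exact arithmetic and very large weights. The lower bounds apply to any restricted version of the model as well.

We have not determined whether $e^{-cW}$ is optimal for $k=d+1$, or whether the exponent in Theorem 5.2 is sharp.

## A Theorems 3.1, 3.2 and 5.1: proof details

Fix an integer $n\ge2$ and use the variable $y=nx\in\Omega=[0,n]^d$. The integer points of $\Omega$ are called *knots*.

### A.1 Building blocks

The identity, minima, maxima and $\operatorname{clip}(t)=\min(1,t_+)$ take $O(1)$ ReLU weights. We also use four other operations.

*Gates.* For $b\in\{0,1\}$ and $|z|\le A$,
$$bz=(z-A(1-b))_+-(-z-A(1-b))_+.$$

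*Products.* Bounded numbers can be multiplied with error $\delta$ using $O(\log(1/\delta))$ weights [2, Proposition 3].

*Rounding.* On $[0,2^\mu]$, the function $\operatorname{dist}(z,\mathbb Z)$ takes $O(\mu)$ weights: apply $z\mapsto|z-2^j|$ for $j=\mu-1,\dots,0$, and then $\min(z,1-z)$. For any $\delta>0$, the binary digits of $\lfloor z\rfloor$ can be computed with $O(\mu)$ weights, exactly whenever $\operatorname{dist}(z,\mathbb Z)\ge\delta$. The leading digit is $\operatorname{clip}((z-2^{\mu-1})/\delta)$; subtract its contribution and repeat.

*Gluing.* Let $|a|\le1$, and let $\lambda_j\in[0,1]$ satisfy $\max_j\lambda_j=1$. Suppose that $|g_j-a|\le\epsilon$ whenever $\lambda_j>0$. Then
$$\Big|\max_j\big(\min(g_j,1)-2(1-\lambda_j)\big)-a\Big|\le\epsilon. \tag{2}$$
Indeed, every term is at most $a+\epsilon$, and a term with $\lambda_j=1$ is at least $a-\epsilon$.

### A.2 The decoder

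A *walk* is a sequence of knots whose consecutive differences are signed coordinate vectors. Its *cost* is its number of steps plus $\log n$. A set $X\subset\Omega$ is *$T$-traversable* if some walks of total cost at most $T$ visit all knots within distance 1 of $X$. This property passes to subsets, and costs add under unions.

**Lemma A.1.** Let $\Gamma\subset\mathbb R^d$ be a 1-Lipschitz image of $[0,A]^j$, where $A\ge1$ and $0\le j\le d$. The points of $\Omega$ within distance 2 of $\Gamma$ form an $O(A^j+\log n)$-traversable set.

*Proof.* Coordinatewise projection onto $\Omega$ is 1-Lipschitz, so we may assume $\Gamma\subset\Omega$. List the integer points of $[0,A]^j$ so that consecutive ones are adjacent. Their images are $O(A^j)$ points with consecutive distances at most 1, and every required knot is within distance 4 of one of them. For each image in turn, visit all knots within distance 4 of it, using $O(1)$ steps. ∎

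The next lemma extends the incremental encoding of Taylor coefficients in [21] and [1, Appendix A]. Here the route is part of the code, so one decoder serves sets of all shapes.

**Lemma A.2.** For $T\ge\log n$ there is a ReLU network $D(y,\theta)$ with $O(T)$ weights and the following property. For every $f\in F_{r,d}$ and every $T$-traversable $X$, there is a nonempty open interval $J\subset(0,1)$ such that
$$|D(y,\theta)-f(y/n)|\le Cn^{-r}\qquad(y\in X,\ \theta\in J).$$

*Proof.* Put $g(y)=n^rf(y/n)$. For a knot $v$, let $P_v$ be the Taylor polynomial of $z\mapsto g(v+z)$ at 0, of degree $\lceil r\rceil-1$. Measure polynomials by their largest coefficient in absolute value. Then $\|P_v\|\le n^r$. The top derivatives of $g$ have Hölder constant $O(1)$, so Taylor's formula gives
$$|g(y)-P_v(y-v)|\le C\quad(|y-v|\le1),\qquad \|P_{v+e}-P_v(\cdot+e)\|\le C \tag{3}$$
for adjacent knots $v$ and $v+e$.

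*The program.* Consider a machine whose state is a pair $(v,P)$, consisting of an integer vector and an integer polynomial of degree at most $\lceil r\rceil-1$. The initial state is zero. It has the following $b=O(1)$ instructions, each acting affinely on the state:

- do nothing, reset the state to zero, or double it;
- add $\pm1$ to one coordinate of the state;
- move to $(v+e,P(\cdot+e))$, where $e$ is a signed coordinate vector;
- $\mathrm{print}_\gamma$, for $\gamma\in\{0,1,2\}^d$, which leaves the state unchanged.

Call a state *accurate* if $v$ is a knot and $\|P-P_v\|\le1$. An accurate state at any knot can be loaded digit by digit in $O(\log n)$ instructions. By (3), accuracy is restored after a move by $O(1)$ increments. Hence there is a program of length $L=\lceil CT\rceil$ that prints one accurate state at each knot $v$ within distance 1 of $X$, using $\mathrm{print}_\gamma$ with $\gamma\equiv v \pmod 3$, and prints nothing else.

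*Running the program.* Number the instructions $0,\dots,b-1$, and let the program be $\iota_1,\dots,\iota_L$. Let $J$ be the open interval of numbers whose base-$2b$ expansion begins with the digits $2\iota_1,\dots,2\iota_L$. Put $\theta_0=\theta$ and $\theta_t=2b\theta_{t-1}-2\iota_t$.

For $\theta\in J$ we have $2b\theta_{t-1}\in[2\iota_t,2\iota_t+1]$, and these intervals are disjoint for different instructions. So the indicators of the current instruction are fixed continuous piecewise linear functions of $\theta_{t-1}$. Using gates, $O(L)$ weights compute exactly all the states $(v_t,P^{(t)})$ and the indicators $\pi_{t,\gamma}$ of $\mathrm{print}_\gamma$.

*The output.* Set
$$\lambda_\gamma=\max_t\min\big(\pi_{t,\gamma},\operatorname{clip}(2-2|y-v_t|)\big),\qquad \beta_{t,\gamma}=\min\big(\pi_{t,\gamma},\operatorname{clip}(2-|y-v_t|)\big).$$
For $y\in X$, some printed knot is within distance $1/2$ of $y$, so $\max_\gamma\lambda_\gamma=1$.

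If $\lambda_\gamma>0$, one printed knot of class $\gamma$ is at distance less than 1 from $y$, and all others of that class are at distance greater than 2. The numbers $\beta_{t,\gamma}$ are then bits selecting its state $(v,P)$, which we recover with gates. We evaluate $n^{-r}P(y-v)$ with error $n^{-r}$ using $O(\log n)$ weights. By (3), the result is within $Cn^{-r}$ of $f(y/n)$. Finally, we glue over $\gamma$ by (2). ∎

### A.3 Tables

**Lemma A.3.** Let $S\ge2$, and let $J_0,\dots,J_{S-1}\subset(0,1)$ be nonempty open intervals. A map $\Theta$ with $\Theta(i)\in J_i$ for all $i$ can be computed by a ReLU network with $O(S)$ weights. Such a map can also be computed by a 1-periodic network with $O(\log S)$ weights. Both architectures depend only on $S$.

We call these networks *ReLU tables* and *periodic tables* of size $S$. The second uses the digit shift familiar from the VC-dimension of $\sin(\omega x)$ and from [8, 9].

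*Proof.* The first network is a piecewise linear interpolant.

For the second, rescale the values of $\sigma$ so that its range is $[0,1]$. For a large integer $A$, each $\sigma^{-1}(J_i)$ contains an interval $[a_i/A,(a_i+1)/A]$ with $a_i\in\{0,\dots,A-1\}$. Put $\omega=\sum_i a_iA^{-i-1}$. Then $\sigma(\omega A^i)\in J_i$.

To compute $\omega A^i$, find the binary digits of $i$ by rounding $i+\frac12$. Starting from $\omega$, use gates to multiply by $A^{2^j}$ whenever digit $j$ equals 1. ∎

For given $n$ and $T$, only finitely many intervals arise in Lemma A.2. So $A$ and the gate constants can be chosen independently of $f$.

### A.4 Assembling the network

**Lemma A.4.** Let $X\subset\Omega$, $1\le j\le d+1$ and $T\ge\log n$. Let $M\ge2$ be an integer, and let a ReLU network with $W_\psi$ weights compute $\psi:\Omega\to[1,M]^d$. Suppose that:

1. for $y\in X$, at most $j-1$ coordinates of $\psi(y)$ are non-integers;
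2. $X\cap\psi^{-1}(K)$ is $T$-traversable for every translate $K$ of $[0,1]^d$.

Then every $f(\cdot/n)$ with $f\in F_{r,d}$ can be approximated on $X$ with error $Cn^{-r}$ by one architecture, consisting of $j$ tables of size $M^d$ and $O(W_\psi+T+\log M)$ further ReLU weights.

*Proof.* We use the classical covering by diagonally shifted grids. Put $\delta=\frac1{4(j+1)}$. For $l=1,\dots,j$ set
$$z^l=\psi(y)-\tfrac{l}{j+1}(1,\dots,1),\qquad \lambda_l=\operatorname{clip}\Big(\delta^{-1}\min_i\operatorname{dist}(z^l_i,\mathbb Z)-1\Big).$$
For each $i$, the inequality $\operatorname{dist}(z_i^l,\mathbb Z)<2\delta$ holds for at most one $l$, and for none if $\psi_i(y)$ is an integer. Hence $\max_l\lambda_l=1$ on $X$.

If $\lambda_l>0$, rounding computes the label $\lfloor z^l\rfloor\in\{0,\dots,M-1\}^d$ exactly. We read the label as an integer in base $M$. The points of $X$ with a given label form a $T$-traversable set, to which Lemma A.2 assigns an interval. Let $\Theta_l$ be a table for these intervals. Glue the functions $D(y,\Theta_l(\lfloor z^l\rfloor))$ by (2). ∎

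**Proof of Theorem 3.1.** Apply Lemma A.4 with $X=\Omega$, $\psi(y)=y+(1,\dots,1)$, $M=n+1$, $j=d+1$ and periodic tables. By Lemma A.1 we may take $T=O(\log n)$. The network has $O(\log n)$ weights and error $Cn^{-r}$. Take $n=2^{\lfloor c'W\rfloor}$ with a small $c'>0$. ∎

**Proof of Theorem 3.2.** Choose
$$R=2\big\lceil W^{1/(d-k+1)}\big\rceil,\qquad H=R\Big\lceil\Big(\frac{W}{R^{d-k}+\log W}\Big)^{1/d}\Big\rceil,\qquad n=H\lceil W^{1/d}\rceil.$$
Then (1) holds, $n^d\asymp I_k(W)$ and $\log n\asymp\log W$. It suffices to achieve error $Cn^{-r}$ with $O(W)$ weights.

Let $a(t)=\operatorname{dist}(t,R\mathbb Z)$, and let $\tau(y)$ be the $k$-th smallest of $a(y_1),\dots,a(y_d)$. The function $\tau$ takes $O(\log n)$ ReLU weights. We treat $X_0=\{\tau\le2\}$ and $X_1=\{\tau\ge1\}$ separately.

*Step 1: the skeleton.* The set $X_0$ lies within distance 2 of the $(d-k)$-dimensional faces of the grid $R\mathbb Z^d$. A cube of side $H$ is within distance 2 of $O((H/R)^d)$ such faces. By Lemma A.1, its intersection with $X_0$ is traversable at cost
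$$O\big((H/R)^d(R^{d-k}+\log n)\big)=O(W).$$
Apply Lemma A.4 with $\psi(y)=y/H+(1,\dots,1)$, $j=d+1$ and ReLU tables of size $(n/H+1)^d=O(W)$. This gives a pure ReLU network with $O(W)$ weights that is accurate on $X_0$.

*Step 2: the plates.* By rounding, $O(\log n)$ weights compute a function $b(t)$ that equals the cell midpoint $R\lfloor t/R\rfloor+R/2$ whenever $t\in[0,n]$ and $a(t)\ge1$. Put $\rho=R/2-\tau(y)\in[0,R/2]$ and
$$\psi_i(y)=y_i+\max\big(-\rho,\ \min(\rho,\ b(y_i)-y_i)\big).$$
Thus a coordinate with $a(y_i)\ge1$ moves toward its midpoint by at most $\rho$.

Let $y\in X_1$, and let $I$ index $k-1$ smallest values among the $a(y_i)$. Then
$$\rho=R/2-\min_{i\notin I}a(y_i). \tag{4}$$
For $i\notin I$ we have $a(y_i)\ge\tau\ge1$, so $|b(y_i)-y_i|=R/2-a(y_i)\le\rho$. Therefore $\psi_i(y)=b(y_i)$ is an integer. This is condition 1 of Lemma A.4 with $j=k$.

Now suppose also that $\psi(y)$ lies in a unit cube $K$ with center $z$. Then $|y-z|\le(R+1)/2$. For each $i\in I$ there are two possibilities.

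- If $a(y_i)<1$, then $y_i$ is within 1 of one of $O(1)$ multiples of $R$ determined by $z$.
- If $1\le a(y_i)\le\tau$, then $|b(y_i)-y_i|\ge\rho$. So $\psi_i(y)=y_i\pm\rho$, and $y_i$ is within 1 of $z_i\mp\rho$.

By (4), $\rho$ is a 1-Lipschitz function of the $d-k+1$ coordinates outside $I$. Hence $X_1\cap\psi^{-1}(K)$ lies within distance 1 of $O(1)$ graphs of 1-Lipschitz maps over $(d-k+1)$-dimensional cubes of side $R+1$. By Lemma A.1 it is traversable at cost $O(R^{d-k+1}+\log n)=O(W)$.

Apply Lemma A.4 to $\psi+(R,\dots,R)$, with $M=n+2R$, $j=k$ and periodic tables. This gives a $k$-periodic network with $O(W)$ weights that is accurate on $X_1$.

*Step 3: gluing.* Combine the two networks by (2), with $\lambda_0=\operatorname{clip}(4-2\tau)$ and $\lambda_1=\operatorname{clip}(2\tau-2)$. ∎

**Proof of Theorem 5.1.** Compute $\lfloor y\rfloor$ by rounding with $\delta=n^{-rq}$. Use one periodic table for the $n^d$ unit cubes and the decoder with $T=O(\log n)$, and truncate the output to $[-1,1]$. The network has $O(\log n)$ weights. Its error is at most $Cn^{-r}$ outside a set of relative volume at most $2d\delta$, and at most 2 on that set. So the $L^q$ error is $O(n^{-r})$. ∎

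## B Counting existential conditions

We need a version of the sign-pattern bounds of [5, 6] that allows both Pfaffian functions and existential quantifiers. We use two published results, in which $b_j$ denotes the $j$-th Betti number.

**(P1)** [24] Let a compact subset of an open box in $\mathbb R^\nu$ be defined by $m$ equations and non-strict inequalities. Suppose they involve Pfaffian functions of degree at most $\beta$ on that box, with a common chain of length $\ell$ and degree $\alpha$. Then the sum of its Betti numbers is at most $2^{\ell(\ell-1)/2}\big(2m\nu(\alpha+\beta)\big)^{O(\nu+\ell)}$.

**(P2)** [25] Let $Y$ be such a set and $\pi$ a coordinate projection. Put $Y_i=\{(y_0,\dots,y_i)\in Y^{i+1}:\pi y_0=\dots=\pi y_i\}$. Then $b_l(\pi Y)\le\sum_{i+j=l}b_j(Y_i)$.

**Lemma B.1.** Fix $\mu\ge1$ and finitely many functions $\sigma_a$ that are Pfaffian on an open interval containing $[0,1]$. Let $P\ge2$ and $S\le2^P$. Let $g_1,\dots,g_S$ be polynomials of degree at most $2^P$ in $z\in\mathbb R^P$, $t\in[0,1]^\mu$ and the values $\sigma_a(t_l)$. For $I\subset\{1,\dots,S\}$ put
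$$X_I=\{z:\ \exists t\in[0,1]^\mu\ \ \forall i\in I\ \ g_i(z,t)\ge0\}.$$
Then the vector $(\mathbf 1_{X_I}(z))_I$ takes at most $2^{CP^2}$ values, where $C$ depends only on $\mu$ and the $\sigma_a$.

*Proof.* Choose one representative $z^1,\dots,z^M$ for each value of the vector. Add the $2\mu$ functions $t_l$ and $1-t_l$ to the list and to every system $I$.

*Step 1: perturbation.* Replace each $g_i$ by $G_i=g_i+\eta_i$ with small $\eta_i>0$. The cube $[0,1]^\mu$ becomes a slightly larger closed box $K$, and each $X_I$ becomes a closed set $X_I'$. By compactness, an infeasible system at a representative remains infeasible when all $\eta_i$ are small enough. So the representatives keep their membership vectors.

Define
$$\Phi(z,t)=\prod_{1\le|J|\le\mu+1}\Big(\sum_{i\in J}G_i^2+\det\big(\nabla_tG_i\cdot\nabla_tG_{i'}\big)_{i,i'\in J}\Big),\qquad Z=\{z:\exists t\in K\ \ \Phi(z,t)=0\}.$$
A factor vanishes exactly when the $G_i$ with $i\in J$ vanish and have linearly dependent $t$-gradients. Apply Sard's theorem to the finitely many maps $t\mapsto(g_i(z^m,t))_{i\in J}$. It shows that the $\eta_i$ can be chosen so that no representative lies in $Z$.

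*Step 2: separation.* Let $z\in X_I'\setminus Z$, with witness $t$. At most $\mu$ constraints are active at $t$, and their gradients are independent. Some direction increases all of them, so there is a witness satisfying all constraints strictly. Hence $z$ is an interior point of $X_I'$. This proves $\partial X_I'\subset Z$, so the representatives lie in different components of $\mathbb R^P\setminus Z$.

*Step 3: counting components.* Choose $A>\max_m\|z^m\|_2$ and put
$$Y=\{(z,t):\ \|z\|_2\le A,\ \ t\in K,\ \ (A^2-\|z\|_2^2)\,\Phi(z,t)=0\}.$$
Its projection $\pi Y\subset\mathbb R^P$ consists of the sphere of radius $A$ and the part of $Z$ inside it. This set is compact and subanalytic, hence triangulable. The representatives lie in different bounded components of its complement, so Alexander duality gives $M\le b_{P-1}(\pi Y)$.

For $i<P$, the set $Y_i$ is defined by $O(P)$ conditions in $O(P)$ variables. The chain has length $O(P)$ and degree $O(1)$. The functions have degree $2^{O(P)}$, because $\Phi$ has $2^{O(P)}$ factors, each of degree $O(2^P)$. Now (P1) and (P2) give $M\le2^{O(P^2)}$. ∎

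## C Theorems 3.3 and 5.2: proof details

**Proof of Theorem 3.3.** Let $A$ be a large constant, to be fixed in Step 6. Put
$$R=\big\lceil(AW)^{1/(d-k+1)}\big\rceil,\qquad \nu=\Big\lceil\Big(\frac{AW^2}{R^{d-k}+\log R}\Big)^{1/d}\Big\rceil,\qquad n=R\nu.$$
Then $n^d\asymp I_k(W)$. We work on $\Omega=[0,n]^d$, absorbing the rescaling into the input weights. The domain consists of $\nu^d$ *blocks* of side $R$. Let
$$\epsilon=1/\lceil4n^r/c_0\rceil,$$
where $c_0=c_0(r,d)\le1$ is fixed in Step 5. It suffices to find a function that no network approximates with error at most $\epsilon$.

A *pixel* is a closed cube $U\times b$ of the grid $\epsilon\mathbb Z^{d+1}$ inside $\Omega\times[-2,2]$. We call $U$ its *base*. Once $W$ is large in terms of $A$, there are at most $2^W$ pixels, and $\nu^d\ge2W$. The constants $C_1,C_2$ below do not depend on $A$.

**Step 1: cutting out the periodic neurons.** Fix an architecture with weight vector $w$ and output $\tilde f$. Order its periodic neurons topologically, and let $u:\Omega\to\mathbb R^k$ be the continuous map formed by their preactivations. If there are fewer than $k$ such neurons, pad $u$ with zeros.

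Replace the outputs of these neurons by free inputs $s\in\mathbb R^k$. In the resulting ReLU network, denote their preactivations by $V(y,s)$ and the output by $G(y,s)$. Apply $\sigma$ to vectors coordinatewise. Since $V_j$ depends only on $y,s_1,\dots,s_{j-1}$, induction on $j$ shows that for all $a\in\mathbb R^k$
$$u(y)=a\iff V(y,\sigma(a))=a,\qquad\text{and in that case }\tilde f(y)=G(y,\sigma(a)). \tag{5}$$

A *pattern* $\pi$ declares each ReLU to be the identity or zero. There are at most $2^W$ patterns. Each gives polynomials $V^\pi,G^\pi$ in $(w,y,s)$, of degree at most $W+1$ and affine in $(y,s)$.

A pattern is *consistent* at $(y,s)$ if the ReLU preactivations it produces have the declared weak signs. This is a system of at most $W$ non-strict inequalities for polynomials of the same kind. Every $(y,s)$ has a consistent pattern, and for such a pattern $V=V^\pi$ and $G=G^\pi$ at $(y,s)$.

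**Step 2: two kinds of certificates.** Let $s^0=(\sigma(0),\dots,\sigma(0))$. For a pixel $\kappa=U\times b$ and a pattern $\pi$, define the convex polytope
$$K(\kappa,\pi)=\{V^\pi(y,s^0):\ y\in U,\ \ \pi\text{ is consistent at }(y,s^0),\ \ G^\pi(y,s^0)\in b\}.$$
Call it *thick* if it contains a translate of $[0,1]^k$, and *thin* otherwise.

- The pixel $\kappa$ is *globally certified* if some $K(\kappa,\pi)$ is thick. A thick polytope contains an integer point. By (5), a globally certified pixel therefore meets the graph of $\tilde f$.
- The pixel $\kappa$ is *certified by $m\in\mathbb R^k$* if there are $y\in U$ and $a\in[0,B]^k$ with $V(y,\sigma(a))=m+a$ and $G(y,\sigma(a))\in b$. Here $B=8^W$. For integer $m$, by (5), this says exactly that $\kappa$ contains a point $(y,\tilde f(y))$ with $u(y)\in m+[0,B]^k$.

For $z=(w,m^1,\dots,m^W)$, let $\mathcal C(z)$ be the set of pixels that are globally certified or certified by some $m^i$. If all the $m^i$ are integer vectors, every pixel of $\mathcal C(z)$ meets the graph of $\tilde f$.

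**Step 3: there are few certificates.** Let $\mathfrak C$ be the family of all sets $\mathcal C(z)$, over all architectures and all *real* $z$. We claim that
$$|\mathfrak C|\le2^{C_1W^2}. \tag{6}$$

By convexity, $K(\kappa,\pi)$ is thick exactly when there are points $y^e$, $e\in\{0,1\}^k$, that satisfy the constraints in its definition and
$$V^\pi(y^e,s^0)-V^\pi(y^0,s^0)=e.$$
After an affine parametrization of $U$, this is a condition as in Lemma B.1, with $d2^k$ quantified variables.

For certification by $m^i$, split $[0,B]^k$ into $O(B^k)$ boxes according to the pieces of $\sigma$, and parametrize each box affinely by $t\in[0,1]^k$. By periodicity and tameness, each $\sigma(a_l)$ becomes one of finitely many fixed Pfaffian functions of $t_l$. So certification is a disjunction, over boxes and patterns, of conditions as in Lemma B.1 with $d+k\le d2^k$ quantified variables.

Altogether these conditions involve $2^{O(W)}$ functions of degree at most $W+1$, and $z$ has at most $(k+1)W$ coordinates. Pad $z$ to a suitable length $P=O(W)$. Lemma B.1 then gives $2^{O(W^2)}$ sets $\mathcal C(z)$ for each architecture. There are $2^{O(W\log W)}$ architectures, which proves (6).

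**Step 4: marked points.** Fix a network with $|\tilde f|\le2$. A thin polytope contains no Euclidean ball of radius $\sqrt k/2$. By John's ellipsoid theorem it lies in a slab of width $O(1)$; this is also true if its interior is empty. So it has $O(B^{k-1})$ integer points in any cube of side $B$. There are at most $4^W$ polytopes $K(\kappa,\pi)$.

A simplex $\Delta$ of the standard triangulation of mesh $B$ has $\binom{B-1}{k}\ge cB^k$ interior integer points. Since $B=8^W$, for large $W$ we can choose an interior integer point $m_\Delta$ that lies in no thin polytope.

Suppose that $u(y)=m_\Delta$ and that a pixel $\kappa$ contains $(y,\tilde f(y))$. By (5), $m_\Delta\in K(\kappa,\pi)$ for a pattern $\pi$ consistent at $(y,s^0)$. That polytope must be thick. Thus
$$u(y)=m_\Delta\ \Longrightarrow\ \text{every pixel containing }(y,\tilde f(y))\text{ is globally certified.} \tag{7}$$

**Step 5: an incompressible function.** Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[0,1]^d$ and is supported in $[-1,2]^d$. Let
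$$g(y)=c_0\sum_{h\in\{1,R\}}\Big(\frac hn\Big)^r\sum_{v\in\{0,\dots,n/h-1\}^d}\xi_{h,v}\,\phi(y/h-v),$$
where the $\xi_{h,v}$ are independent and uniform on $[-1,1]$.

In the variable $x=y/n$, the order-$j$ derivatives of the $h$-th term are $O(c_0(h/n)^{r-j})$ for $j\le\lceil r\rceil$. So for small $c_0=c_0(r,d)$, the function $x\mapsto g(nx)$ always belongs to $F_{r,d}$, and $g$ is 1-Lipschitz on $\Omega$.

Call a pixel with center $(y,t)$ *compatible* with $g$ if $|g(y)-t|\le2\epsilon$. If $\|g-\tilde f\|_\infty\le\epsilon$, every pixel meeting the graph of $\tilde f$ is compatible.

For a set $\mathcal C$ of pixels and $h\in\{1,R\}$, let $N_h(\mathcal C)$ count the cubes of the grid $h\mathbb Z^d$ that contain the base of a pixel of $\mathcal C$. Select at least $3^{-d}N_h(\mathcal C)$ of these cubes with indices $v$ congruent modulo 3, and one pixel over each. Condition on all random coefficients except the selected $\xi_{h,v}$.

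At the center of each selected base, $g$ now equals a constant plus $c_0(h/n)^r\xi_{h,v}$. The selected pixels are therefore compatible independently, each with probability at most $2\epsilon n^r/(c_0h^r)\le1/(2h^r)$. Hence
$$\Pr(\text{all pixels of }\mathcal C\text{ are compatible})\le(2h^r)^{-N_h(\mathcal C)/3^d}.$$
By (6) and the union bound, we can fix $g$ so that every $\mathcal C\in\mathfrak C$ consisting of compatible pixels satisfies
$$N_1(\mathcal C)+N_R(\mathcal C)\log R\le C_2W^2. \tag{8}$$

**Step 6: the contradiction.** Fix $A>2C_2/c_*$, and suppose that some network satisfies $\|g-\tilde f\|_\infty\le\epsilon$. Then $|\tilde f|\le2$, and (8) holds for $\mathcal C(w,m^1,\dots,m^W)$ with any integer vectors $m^i$.

Apply Theorem 4.1 to $u$ on each block, with the marked points of Step 4. Note that if a closed unit grid cube contains $y$, then some pixel containing $(y,\tilde f(y))$ has its base in that cube.

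*Case 1: alternative (b) holds in at least $W$ blocks.* For $W$ such blocks, let $m^i\in B\mathbb Z^k$ be such that $m^i+[0,B]^k$ contains the corresponding simplex. The resulting certificate has
$$N_1(\mathcal C)\ge W\,c_*R^{d-k+1}\ge c_*AW^2,$$
contrary to (8).

*Case 2: alternative (b) holds in fewer than $W$ blocks.* Then (a) holds in at least $\nu^d/2$ blocks, and the marked fiber in each of them is nonempty. Take all $m^i=0$. By (7),
$$N_1(\mathcal C)+N_R(\mathcal C)\log R\ge\tfrac12\nu^d\,(c_*R^{d-k}+\log R)\ge\tfrac12c_*AW^2,$$
again contrary to (8).

So every network has error greater than $\epsilon\asymp I_k(W)^{-r/d}$ on the function $f(x)=g(nx)$. ∎

**Proof of Theorem 5.2.** Every continuous $u:[0,R]^d\to\mathbb R^k$ has a fiber with $N(u^{-1}(a))\ge c_*R^{d-k}$. Indeed, both alternatives of Theorem 4.1 imply $N(u^{-1}(\Delta))\ge c_*R^{d-k}$. Let the mesh tend to zero. Pass to a subsequence along which the set of unit cubes meeting $u^{-1}(\Delta)$ is constant and $\Delta$ converges to a point $a$. By compactness, each of those cubes meets $u^{-1}(a)$.

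Now take $R=\lceil(AW)^{1/(d-k)}\rceil$ and $n=R\lceil W^{1/d}\rceil$, and define $\epsilon$ and the pixels as before. Relation (5) remains valid with $\sigma(a)=(\sigma_1(a_1),\dots,\sigma_k(a_k))$, where $\sigma_1,\dots,\sigma_k$ are the arbitrary activations.

Say that $(a,s)\in\mathbb R^{2k}$ certifies the pixel $U\times b$ if $V(y,s)=a$ and $G(y,s)\in b$ for some $y\in U$. This condition does not involve the activations. As in Step 3, the sets of pixels certified by $W$ pairs $(a,s)$ form a family of size $2^{O(W^2)}$. Step 5 gives a function $g$ satisfying (8) for this family.

Suppose that a network approximates $g$ within $\epsilon$. Choose a large fiber $u^{-1}(a^i)$ in each of $W$ blocks, and use the pairs $(a^i,\sigma(a^i))$. By (5) all certified pixels meet the graph of the network, so they are compatible. Their set has $N_1\ge Wc_*R^{d-k}\ge c_*AW^2$, which contradicts (8) for large $A$.

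The error is therefore at least $cn^{-r}$, and $n^d\asymp W^{2+k/(d-k)}$. ∎
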